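# Convex Ordinal Embedding with Trace Regularization: Exact Limit and a Sharp Threshold at Dimension Four

Claude

*Autonomous unpublished manuscript*

## Abstract

Ordinal embedding recovers points in $\mathbb R^d$ from comparisons of their distances. The standard convex methods fit a Gram matrix with a trace penalty and keep its top $d$ eigenvectors. Ma et al. (2018) argued that the last step loses accuracy, and gave this as a reason to drop convexity. We determine when that loss persists in the large-sample limit. For noiseless random triplets or quadruplets and a slowly vanishing penalty, the learned squared distances approach a monotone transform of the true ones. The transform solves a one-dimensional variational problem that does not depend on the loss, and this yields an exact criterion for consistency. For standard Gaussian points, the convex method is consistent **if and only if $d\ge4$**. In the plane, with quadruplets, it converges to Gaussian kernel PCA and folds about 9% of the points back towards the centre. For the hinge loss and sparse samples, we also show that when the criterion fails, no value of the penalty recovers the Gram matrix. The non-convex hinge formulation is consistent in every dimension.

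## 1 Introduction

The data in ordinal embedding are answers to questions of the form

*"Is object $i$ closer to $j$ than $l$ is to $k$?"*

The task is to place the $n$ objects in $\mathbb R^d$ so that their distances agree with the answers.

The problem goes back to Shepard (1962) and Kruskal (1964). Generalized Non-Metric Multidimensional Scaling (GNMDS; Agarwal et al. 2007) made it convex. It minimizes a hinge loss over Gram matrices, uses the trace as a surrogate for the rank, and extracts an embedding by singular value decomposition (SVD). The convex version of Stochastic Triplet Embedding (STE; van der Maaten and Weinberger 2012) does the same with the logistic loss.

Ma et al. (2018) optimize the embedding directly, and give two reasons. The first is the cost of the SVD. The second is statistical: the optimal Gram matrix may have rank far above $d$, so that its leading eigenvectors form a poor embedding unless the penalty is tuned. Their theorem concerns convergence to stationary points and leaves the second claim unproved. Vankadara et al. (2023) later observed that GNMDS has higher triplet error than most non-convex methods.

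Existing theory does not decide the matter. Kleindessner and von Luxburg (2014) and Arias-Castro (2017) prove consistency for embeddings that lie in the correct dimension and satisfy the comparisons. Jain, Jamieson and Nowak (2016) prove recovery guarantees for the convex approach when the answers are noisy and the link between distances and answer probabilities is known. Such a link carries metric information that noiseless answers lack. In the related problem of noiseless sparse classification, the maximum $\ell_1$-margin estimator is slow but still consistent (Stojanovic, Donhauser and Yang 2024).

We show that the convex approach to ordinal embedding can be inconsistent. Comparisons are unchanged by an increasing transform of the distances. A rank constraint rules out the nonlinear transforms, whereas a trace penalty may prefer one. Spectral embeddings of transformed distances are known to bend the data (Diaconis, Goel and Holmes 2008). Here the convex program creates the transform itself. Our contributions are as follows.

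- We find the large-sample limit of the convex program, for triplets and for quadruplets. It is the same for a broad class of losses that includes those of GNMDS and STE.
- We give an exact criterion for the SVD output to be consistent. Standard Gaussian data satisfy it exactly when $d\ge4$. Student data with three degrees of freedom violate it in every dimension.
- We prove that when the criterion fails, even oracle tuning cannot make the GNMDS Gram matrix consistent on sparse samples.

## 2 Convex and Non-convex Ordinal Embedding

### A. Problem Description

Fix $d$. Let $x_1,\dots,x_n$ be independent draws from a mean-zero law $P$ on $\mathbb R^d$. We assume that its density is continuous, positive and at most $C(1+\|x\|)^{-d-3}$. Let $X\in\mathbb R^{n\times d}$ hold the empirically centred points, and put
$$G^*=XX^T,\qquad D_{ij}(G)=G_{ii}+G_{jj}-G_{ij}-G_{ji},\qquad D^*=D(G^*).$$
We write $\operatorname{avg}$ for the average over all pairs $(i,j)$.

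A comparison is a tuple $q=(i,j,l,k)$. In the *quadruplet* model its indices are independent and uniform. In the *triplet* model $l=i$, and $i$ is called the anchor. The margin of $G$ on $q$ is
$$\mu_q(G)=\operatorname{sign}(D^*_{lk}-D^*_{ij})\,\big(D_{lk}(G)-D_{ij}(G)\big).$$
We observe the signs for $m$ independent comparisons $q_1,\dots,q_m$. Ties have probability $O(1/n)$ and add only a constant to the objective. We measure accuracy in two ways:
$$\operatorname{err}(G)=\text{fraction of all }q\text{ with }\mu_q(G)\le0,\qquad \operatorname{dist}(G)=\Big\|\frac{G}{\operatorname{tr}G}-\frac{G^*}{\operatorname{tr}G^*}\Big\|_F .$$

### B. The Two Formulations

Let the loss $\ell\ge0$ be convex, nonincreasing and 1-Lipschitz, with $\ell(0)>0$ and $I:=\int_0^\infty\ell<\infty$. The hinge loss $(1-z)_+$ and the logistic loss $\log(1+e^{-z})$ both qualify. The convex formulation is
$$\hat G\in\arg\min_{G\succeq0}\ L_m(G)+\frac\lambda n\operatorname{tr}G,\qquad L_m(G)=\frac1m\sum_{t=1}^m\ell(\mu_{q_t}(G)).\tag{1}$$
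Every solution is centred, because centring lowers the trace and preserves distances. The output is a best rank-$d$ approximation $\hat G_d$ of $\hat G$.

The non-convex formulation minimizes $L_m(YY^T)$ over $Y\in\mathbb R^{n\times d}$. With the hinge loss, every global minimizer satisfies all untied sampled comparisons. Margins are quadratic in $nd$ variables, so this class has VC dimension $O(nd)$ (see Alon et al. 2024). Hence $\operatorname{err}(YY^T)\to0$ whenever $m/n\to\infty$. We ask whether the same holds for $\hat G_d$.

## 3 The Limit of the Convex Program

### A. Motivation

Let $R,R'$ be the two squared distances in a comparison of independent points from $P$. Let the *context* $c$ be the position of the anchor for triplets, and a constant for quadruplets. Given $c$, the variables $R,R'$ are independent with a common density $f_c$. Define
$$p(r)=\mathbb E f_c(r)^2 .$$
This function measures how often near-ties occur at squared distance $r$.

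Suppose, informally, that $D(G)=s\,\varphi(D^*)$ with $\varphi$ increasing and $s$ large. Only near-ties incur a loss, and a larger slope $\varphi'$ separates them better. The objective is approximately
$$\frac{2I}{s}\int_0^\infty\frac{p}{\varphi'}\,dr+\frac{\lambda s}2\,\mathbb E\varphi(R).$$
The program therefore puts slope where near-ties are common and saves trace elsewhere. This trade-off need not select a linear $\varphi$.

### B. The Variational Problem

Let $\mathcal V$ be the cone of continuous nondecreasing $\varphi$ with $\varphi(0)=0$ such that $\varphi(\|x-x'\|^2)$ is a squared Hilbert-space distance on $\mathbb R^d$. By Schoenberg's theorem and the Lévy–Khintchine formula (Berg and Forst 1975), the last condition means that
$$\varphi(\|h\|^2)=b\|h\|^2+\int\big(1-\cos\langle\omega,h\rangle\big)\,d\nu(\omega).\tag{2}$$
Here $b\ge0$, and $\nu$ is an orthogonally invariant measure on $\mathbb R^d\setminus\{0\}$ with $\int\min(1,\|\omega\|^2)\,d\nu<\infty$. Put $a=d/2$. Averaging the integrand over $\|\omega\|^2=4u$, with $\|h\|^2=r$, gives
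$$\psi_u(r)=1-{}_0F_1(;a;-ur),\qquad \psi_u'(r)=\tfrac ua\,{}_0F_1(;a+1;-ur).$$

With $\varphi'$ the almost-everywhere derivative, define
$$Q(\varphi)=\int_0^\infty\frac{p(r)}{\varphi'(r)}\,dr,\qquad J(\varphi)=Q(\varphi)\,\mathbb E\varphi(R).$$
The functional $J$ is scale invariant. Let $\mathcal M$ be its set of minimizers over $\mathcal V\setminus\{0\}$, normalized by $\mathbb E\varphi(R)=1$. For $d\ge2$, the first-order condition at a linear function is
$$\frac{\int p\,\psi_u'}{\int p}\le\frac{\mathbb E\psi_u(R)}{\mathbb ER}\qquad\text{for all }u>0.\tag{C}$$

### C. Convergence Results

Fix deterministic sequences $\lambda_n^-\le\lambda_n^+$ with
$$\lambda_n^+\to0,\qquad \lambda_n^-\big/\max\{(n/m)^{2/3},n^{-2}\}\to\infty.\tag{3}$$
Such sequences exist whenever $m/n\to\infty$. Theorems 1 and 2 hold uniformly over $\lambda\in[\lambda_n^-,\lambda_n^+]$ and over all solutions of (1). In particular, $\lambda$ may be chosen from the data.

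**Theorem 1 (limit).** *The set $\mathcal M$ is nonempty. In probability, $\operatorname{err}(\hat G)\to0$ and*
$$\inf_{\varphi\in\mathcal M}\ \operatorname{avg}\Big|\frac{D(\hat G)}{\operatorname{avg}D(\hat G)}-\varphi(D^*)\Big|\to0 .$$

Thus the full Gram matrix learns the order of the distances. The next theorem decides whether this survives the SVD. Let $\chi$ be the characteristic function of $P$.

**Theorem 2 (criterion).**

*(i) Let $d\ge2$, and let $p$ be absolutely continuous with $\int(1+r)|p'|<\infty$. If (C) holds, then $\operatorname{dist}(\hat G)\to0$ and $\operatorname{err}(\hat G_d)\to0$ in probability.*

*(ii) Suppose that $d=1$ or that (C) fails. Then there is $c_0>0$ such that $\operatorname{dist}(\hat G)\ge c_0$ with probability tending to one. If $\nabla\chi$ vanishes identically on no sphere $\{\|\omega\|=t\}$ with $t>0$, the same conclusion holds for $\operatorname{err}(\hat G_d)$.*

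The last result removes every restriction on the penalty.

**Theorem 3 (tuning).** *Let $\ell$ be the hinge loss and let $n\log^2n\le m\le n^{3/2}$. Suppose that $d=1$ or that (C) fails. There is $c_0>0$ such that, with probability tending to one, every nonzero solution of (1), for every $\lambda>0$, has $\operatorname{dist}(\hat G)\ge c_0$.*

So a value of $\lambda$ that forces the rank down to $d$ also distorts the embedding. The proofs are in the supplementary material.

## 4 Examples

### A. A Threshold at Dimension Four

**Corollary 1.** *Under (3), in either comparison model:*

*(a) If $P$ is standard Gaussian, then $\operatorname{err}(\hat G_d)\to0$ in probability if and only if $d\ge4$.*

*(b) If $P$ is the spherical Student law with three degrees of freedom, then $\operatorname{err}(\hat G_d)$ stays bounded away from zero, for every $d$.*

The Gaussian failures occur in exactly the dimensions used for visualization.

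### B. The Gaussian Plane

**Corollary 2.** *Let $P=\mathcal N(0,\mathbf I_2)$, with quadruplet comparisons. Then $\mathcal M$ consists of the single function*
$$\varphi(r)=3(1-e^{-r/8}).$$
*Under (3), the SVD embedding converges in mean square, up to a similarity, to*
$$x\longmapsto x\,\exp\!\big(-\tfrac{\sqrt2-1}{4}\|x\|^2\big).$$

This map is not injective. It turns back at $\|x\|^2=2+2\sqrt2$, and a fraction $e^{-1-\sqrt2}\approx0.089$ of the points lies beyond the fold. The most distant points are placed near the centre.

## 5 Conclusions

The statistical objection of Ma et al. (2018) to the convex formulation is correct for some distributions and asymptotically unfounded for others. Condition (C) separates the two cases. When the SVD step fails under (3), the cause is a systematic bias that more comparisons do not remove.

The results concern noiseless answers and give no convergence rates. Outside the range (3), we prove inconsistency only for the GNMDS Gram matrix. Whether truncating a high-rank solution can succeed there remains open.

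## References

- Agarwal, S., Wills, J., Cayton, L., Lanckriet, G., Kriegman, D., Belongie, S. 2007. Generalized non-metric multidimensional scaling. *AISTATS*.
- Alon, N., Avdiukhin, D., Elboim, D., Fischer, O., Yaroslavtsev, G. 2024. Optimal sample complexity of contrastive learning. *ICLR*.
- Arias-Castro, E. 2017. Some theory for ordinal embedding. *Bernoulli*.
- Berg, C., Forst, G. 1975. *Potential Theory on Locally Compact Abelian Groups*.
- Diaconis, P., Goel, S., Holmes, S. 2008. Horseshoes in multidimensional scaling and local kernel methods. *Ann. Appl. Stat.*
- Folland, G. 1995. *A Course in Abstract Harmonic Analysis*.
- Jain, L., Jamieson, K., Nowak, R. 2016. Finite sample prediction and recovery bounds for ordinal embedding. *NIPS*.
- Kleindessner, M., von Luxburg, U. 2014. Uniqueness of ordinal embedding. *COLT*.
- Kruskal, J. 1964. Multidimensional scaling by optimizing goodness of fit to a nonmetric hypothesis. *Psychometrika*.
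- Lei, J., Rinaldo, A. 2015. Consistency of spectral clustering in stochastic block models. *Ann. Statist.*
- Ma, K., Zeng, J., Xiong, J., Xu, Q., Cao, X., Liu, W., Yao, Y. 2018. Stochastic non-convex ordinal embedding with stabilized Barzilai-Borwein step size. *AAAI*.
- Shepard, R. 1962. The analysis of proximities. *Psychometrika*.
- Srebro, N., Shraibman, A. 2005. Rank, trace-norm and max-norm. *COLT*.
- Srebro, N., Sridharan, K., Tewari, A. 2010. Smoothness, low noise and fast rates. *NIPS*.
- Stojanovic, S., Donhauser, K., Yang, F. 2024. Tight bounds for maximum $\ell_1$-margin classifiers. *ALT*.
- van der Maaten, L., Weinberger, K. 2012. Stochastic triplet embedding. *MLSP*.
- Vankadara, L. C., et al. 2023. Insights into ordinal embedding algorithms: a systematic evaluation. *JMLR*.

# Supplementary Material

## S1 Preliminaries

**Reduction to deterministic sequences.** We use countably many estimates, each holding with probability tending to one. A diagonal choice gives events $\mathcal E_n$, of probability tending to one, on which each estimate holds for all large $n$. We include the convergence, weakly and with second moments, of the empirical laws of the points and of the sampled tuples of points.

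We then consider an arbitrary sequence of outcomes in $\mathcal E_n$, penalties and solutions, along any subsequence of $n$. If a quantity tends to zero along a further subsequence of every such sequence, it tends to zero uniformly in probability. If it tends to zero along none, it is bounded below on $\mathcal E_n$ for large $n$.

**Density bounds.** The density of $P$ has bounded integrals over spheres. Hence
$$f_c(r)\le C\min(r^{a-1},r^{-1/2}).$$
It follows that $Q(\sqrt{\cdot})<\infty$, and $\sqrt{\cdot}\in\mathcal V$. For $d\ge2$ we also get $\int(1+r)p<\infty$. For $d=1$, we have $p\ge(\mathbb Ef_c)^2\gtrsim1/r$ near zero, so $Q(\mathrm{id})=\infty$.

**From distances to Gram matrices.** For $\varphi\in\mathcal V$, let $G_\varphi\succeq0$ be the centred matrix with $D(G_\varphi)=\varphi(D^*)$. A centred $G$ has $\operatorname{tr}G/n=\frac12\operatorname{avg}D(G)$. For centred $G_n\succeq0$,
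$$\operatorname{avg}|D(G_n)-\varphi(D^*)|\to0\quad\Longrightarrow\quad\|G_n-G_\varphi\|_F=o(n).\tag{4}$$
Indeed, double centring gives $L^1$ convergence of the entries and, separately, of the diagonals. The diagonals are then uniformly integrable, and $G_{ij}^2\le G_{ii}G_{jj}$ upgrades the convergence to $L^2$.

Below, "in measure" refers to a uniformly random pair $(i,j)$.

## S2 Proof of Theorem 1

We need three lemmas. The first describes all matrices that nearly preserve the order.

**Lemma 1.** *Take any point sets whose empirical laws converge weakly to $P$. Let $G_n\succeq0$ satisfy $\operatorname{avg}D(G_n)=O(1)$ and $\operatorname{err}(G_n)\to0$. Along a subsequence,*
$$D(G_n)-\zeta-\varphi(D^*)\to0\quad\text{in measure}\tag{5}$$
*for some $\zeta\ge0$ and $\varphi\in\mathcal V$. If $\operatorname{rank}G_n\le d$, then $\zeta=0$ and $\varphi$ is linear.*

*Proof.* **A monotone limit for quadruplets.** Take a weak limit $\pi$ of the law of $(D^*_{ij},D_{ij}(G_n))$ on $[0,\infty]^2$. The open set $\{r<r',\ z>z'\}$ has $\pi\otimes\pi$-measure zero. The first marginal of $\pi$ is atomless with full support. So $\pi$ is carried by the graph of a nondecreasing function $\Phi$.

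**A monotone limit for triplets.** Let $\pi_i$ be the same law with $i$ fixed. Take a limit in law $(x,\pi,x',\pi',z)$ of $(x_i,\pi_i,x_j,\pi_j,D_{ij}(G_n))$, and put $r=\|x-x'\|^2$. The pairs $(x,\pi)$ and $(x',\pi')$ are independent and identically distributed. Given $(x,\pi)$, the law of $(r,z)$ is $\pi$, since this identity passes to the limit on continuous test functions.

As before, $\pi$ is almost surely carried by the graph of a nondecreasing $\Phi_\pi$. By symmetry, $z=\Phi_\pi(r)=\Phi_{\pi'}(r)$. Given $(x,x')$, the last two variables are independent and equal, hence constant. Put
$$h(x,r)=\mathbb E[\arctan\Phi_\pi(r)\mid x].$$
This function is nondecreasing in $r$, and $\arctan z=h(x,r)=h(x',r)$ almost surely.

The translations that fix an $L^\infty$ function form a closed group. Since $P$ has positive density, for almost every $r$ the function $h(\cdot,r)$ is fixed by all translations of length $\sqrt r$. For $d\ge2$ these generate $\mathbb R^d$, so $h(\cdot,r)$ is constant.

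For $d=1$, take two such values $r<r'$ with $\sqrt{r/r'}$ irrational. Periodicity and monotonicity give $h(\cdot,r)\le h(\cdot+v,r')$ for a dense set of $v$, hence for all $v$. Thus
$$\operatorname{ess\,sup}h(\cdot,r)\le\operatorname{ess\,inf}h(\cdot,r').$$
The right side is monotone in $r'$, so it is continuous almost everywhere. Letting $r'\downarrow r$ shows again that $h(\cdot,r)$ is constant for almost every $r$.

In both models, then, $z=\Phi(r)$ with $\Phi$ nondecreasing. By Fatou's lemma $\Phi$ is finite. It is continuous almost everywhere, so $D(G_n)-\Phi(D^*)\to0$ in measure.

**Membership in the cone.** Sample $N$ indices and pass to the limit. For almost every sample from $P^N$, the matrix $\Phi(\|x_i-x_j\|^2)$, with zero diagonal, is a squared Euclidean distance matrix. By Schoenberg's theorem, applying $z\mapsto e^{-tz}$ entrywise gives a positive semidefinite matrix for each $t>0$. Taking expectations of quadratic forms and letting $N\to\infty$ yields
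$$\iint e^{-t\Phi(\|x-x'\|^2)}g(x)g(x')\,dx\,dx'\ge0\qquad\text{for all }g\in C_c(\mathbb R^d).$$
A bounded even function with this property equals a continuous positive definite function almost everywhere (Folland 1995, §3.3). By monotonicity, $\Phi$ is therefore continuous on $(0,\infty)$. With $\zeta=\Phi(0+)$, Schoenberg's theorem gives $\varphi=\Phi-\zeta\in\mathcal V$.

**The low-rank case.** If $\operatorname{rank}G_n\le d$, the limiting centred Gram matrices also have rank at most $d$. A positive $\zeta$ would give rank $N-1$. Their ranges contain the centred evaluations of $\cos\langle\omega,\cdot\rangle$ and $\sin\langle\omega,\cdot\rangle$ for all $\omega\in\operatorname{supp}\nu$. If $\nu\ne0$, these functions span an infinite-dimensional space when $d\ge2$, and a space of dimension at least two when $d=1$. Hence $\nu=0$. ∎

Let $L(G)$ be the average of $\ell(\mu_q(G))$ over all comparisons.

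**Lemma 2.**

*(a) If (5) holds and $s_n\to\infty$, then $\liminf s_nL(s_nG_n)\ge2I\,Q(\varphi)$.*

*(b) Fix $\varphi\in\mathcal V$ with $Q(\varphi)<\infty$, and a sequence $\bar s=o(n)$. If $m\ge n$, then*
$$\sup_{1\le s\le\bar s}sL_m(sG_\varphi)\le2I\,Q(\varphi)+o_{\mathbb P}(1).$$

*Proof.* Put $k(z)=\ell(|z|)$. This function is even, integrable and convex on $[0,\infty)$. Pólya's criterion gives $0\le\hat k\le\hat k(0)=2I$. For any probability law $\eta$,
$$s\iint k(s(z-z'))\,d\eta\,d\eta=\frac1{2\pi}\int\hat k(\xi/s)\,|\hat\eta(\xi)|^2\,d\xi.\tag{6}$$

Let $\eta_c$ be the law of $\varphi(R)$ given $c$. If $\varphi'>0$ almost everywhere, its density at $\varphi(r)$ is $f_c(r)/\varphi'(r)$. Otherwise it has a singular part. In both cases Plancherel's theorem gives, with the value $\infty$ allowed,
$$\frac1{2\pi}\int\mathbb E|\hat\eta_c(\xi)|^2\,d\xi=Q(\varphi).\tag{7}$$

(a) Since $\ell$ is nonincreasing, $\ell(s\mu_q)\ge k(s(D_{lk}-D_{ij}))$. Apply (6) to the empirical law of $D(G_n)$ in each context, and average over contexts. The averaged $|\hat\eta(\xi)|^2$ is the mean of $\cos\xi(D_{lk}-D_{ij})$ over all comparisons. By (5), it tends to $\mathbb E|\hat\eta_c(\xi)|^2$. Fatou's lemma and (7) give the claim.

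(b) All margins of $G_\varphi$ are nonnegative, so each summand $s\ell(s\mu_q(G_\varphi))$ lies in $[0,s\ell(0)]$. By (6) and (7), its mean is at most $2IQ(\varphi)+O(s/n)$. The second term accounts for repeated indices. Its second moment is therefore $O(s)$.

Two comparisons share an index with probability $O(1/n)$, so $sL_m(sG_\varphi)$ has variance $O(s/n)$. Apply Chebyshev's inequality on a geometric grid of ratio $1+\delta$. The failure probabilities sum to $O_\delta(\bar s/n)$. Monotonicity of $L_m(sG_\varphi)$ covers the values between grid points. Finally let $\delta\to0$. ∎

The next lemma transfers the lower bound to the sample. Its use of Grothendieck's inequality follows Srebro and Shraibman (2005). Bounding the variance by the loss follows Srebro, Sridharan and Tewari (2010). We write $\|\cdot\|_*$ for the nuclear norm.

**Lemma 3.** *On suitable events $\mathcal E_n$, the following holds for every sequence. Let $s=s_n\to\infty$ with $s\le n$. Let $G_n\succeq0$ satisfy $\operatorname{tr}G_n=O(n)$ and $sL_m(sG_n)=O(1)$. Assume either*

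*(a) $s^3=o(m/n)$, or*

*(b) $s^3=O(m/n)$ and $\|G_n-G^*\|_*=o(n)$.*

*Then (5) holds along a subsequence, and along it $\liminf sL_m(sG_n)\ge2I\,Q(\varphi)$.*

*Proof.* Condition on the points. The Moreau envelope
$$\ell_\delta(z)=\min_v\{\ell(v)+(z-v)^2/(2\delta)\}$$
satisfies our assumptions on the loss. It increases to $\ell$ as $\delta\downarrow0$, and $(\ell_\delta')^2\le2\ell_\delta/\delta$. For $U\subset[n]$, let $L^U$ and $L^U_m$ be the full and sample averages of $\ell_\delta(\mu_q)\mathbf 1\{q\subset U\}$.

**One convex set.** Let $\gamma_2(A)$ be the least value of $\max_{i,j}\|u_i\|\|v_j\|$ over factorizations $A_{ij}=\langle u_i,v_j\rangle$. Grothendieck's inequality says that $A$ lies in $2\gamma_2(A)$ times the convex hull of the rank-one sign matrices.

Let $\mathcal K$ be a fixed compact convex set of positive semidefinite matrices on $U$. Suppose that their diagonals are at most $B$, where $B\ge1$, and that $\mathcal K$ has $\gamma_2$-diameter at most $\beta$. Let $G_0$ minimize $L^U$ on $\mathcal K$, with value $\Lambda$. Convexity and the optimality of $G_0$ give, for $G\in\mathcal K$,
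$$L_m^U(G)\ge L_m^U(G_0)+\big\langle\nabla L_m^U(G_0)-\nabla L^U(G_0),\,G-G_0\big\rangle.$$

For a rank-one sign matrix $A$, the variable $\ell_\delta'(\mu_q(G_0))\mu_q(A)\mathbf 1\{q\subset U\}$ is bounded by 8. Its second moment is at most $128\Lambda/\delta$. The summands of $L_m^U(G_0)$ are nonnegative and $O(B)$. Apply Bernstein's inequality, with a union bound over at most $4^n$ sign matrices. For $t\ge n$, with probability at least $1-e^{-t}$,
$$\min_{\mathcal K}L_m^U\ge\Lambda-C\sqrt{\frac{(B+\beta^2/\delta)\Lambda t}{m}}-\frac{C(B+\beta)t}{m}\ge(1-\delta)\Lambda-C_\delta(B+\beta^2)\frac tm.\tag{8}$$

**A family of convex sets.** Fix $M\ge1$ and $\varepsilon>0$. The distance matrices of all $G\succeq0$ with diagonal at most $M$ have an $\varepsilon$-net of size $e^{C(M,\varepsilon)n}$ in the averaged $\ell_1$ norm. To see this, apply a Gaussian projection to dimension $N$. It changes squared distances by at most $4M\sqrt{2/N}$ in mean and preserves mean squared norms. Then take a volumetric net in $\mathbb R^{|U|N}$.

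For every $U$ and every integer $1\le\sigma\le n$, form sets of matrices $G\succeq0$ on $U$ with diagonal at most $M\sigma$, subject to one further constraint:

- in case (a), $D(G)/\sigma$ is within $\varepsilon$ of a given net point;
- in case (b), $\gamma_2(G/\sigma-G^*_U)\le\varepsilon$.

By a union bound, (8) holds for all these sets at once, with $B=M\sigma$. In case (a), we take $\beta=2M\sigma$ and $t=C(M,\varepsilon)n$. In case (b), we take $\beta=2\varepsilon\sigma$ and $t=2n$.

**Application.** Put $\sigma=\lceil s\rceil$ and $U=\{i:(G_n)_{ii}\le M\}$. In case (b), put $E=sG_n/\sigma-G^*$ and $|E|=(E^2)^{1/2}$, and also remove from $U$ the $o(n)$ indices with $|E|_{ii}>\varepsilon$. This ensures $\gamma_2(E_U)\le\varepsilon$. In both cases, the restriction of $sG_n$ to $U$ lies in one of our sets.

After multiplication by $s$, the last term of (8) is $o(1)$ in case (a). It is $O_\delta(\varepsilon^2)+o(1)$ in case (b). Let $M\to\infty$ and $\delta,\varepsilon\to0$ slowly, with $\varepsilon$ sufficiently small relative to $\delta$. Then $|U|/n\to1$, and $G_n'=G_0/s$ satisfies
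$$\operatorname{avg}_{U\times U}|D(G_n')-D(G_n)|\to0,\qquad sL^U(sG_n')\le sL_m(sG_n)+o(1).$$
In particular $\operatorname{err}(G_n')=O(1/s)$. Lemma 1, applied on $U$, gives (5) for $G_n'$ and hence for $G_n$. Apply Lemma 2(a) with each fixed $\ell_\delta$, and let $\delta\downarrow0$. ∎

*Proof of Theorem 1.* Put $s=\lambda^{-1/2}$ and $G_n=\hat G/s$. Then $G_n$ minimizes $sL_m(sG)+\operatorname{tr}G/n$. Define
$$\Gamma(\varphi)=2IQ(\varphi)+\tfrac12\mathbb E\varphi(R).$$
Its minimum over the positive multiples of $\varphi$ is $2\sqrt{IJ(\varphi)}$.

Apply Lemma 2(b) along a minimizing sequence for $\Gamma$. This gives
$$\limsup\big[sL_m(sG_n)+\tfrac12\operatorname{avg}D(G_n)\big]\le\inf_{\mathcal V}\Gamma<\infty.$$
By (3), Lemma 3(a) applies. Along a subsequence, it and Fatou's lemma give
$$\liminf sL_m(sG_n)\ge2IQ(\varphi),\qquad \liminf\operatorname{avg}D(G_n)\ge\zeta+\mathbb E\varphi(R).$$

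Comparing these bounds, we find that $\zeta=0$, that $\varphi$ minimizes $\Gamma$, and that $\operatorname{avg}D(G_n)\to\mathbb E\varphi(R)$. So $\varphi$ is a positive multiple of an element of $\mathcal M$. By Scheffé's lemma, (5) holds in $L^1$. Finally, $Q(\varphi)<\infty$ makes $\varphi$ strictly increasing, so $\operatorname{err}(G_n)\to0$. ∎

## S3 Proof of Theorem 2

Keep $G_n$ and its subsequential limit $\varphi$ from the preceding proof.

**(i)** Let $\phi\in\mathcal V$. Since $\phi(r)\le C(1+r)$, integration by parts gives $\int p\,d\phi=-\int p'\phi$. Insert (2), apply Fubini's theorem, and use (C) at each frequency. This yields
$$\int p\,\phi'\le\int p\,d\phi\le\frac{\mathbb E\phi(R)}{\mathbb ER}\int p.$$
By Cauchy–Schwarz, $(\int p)^2\le Q(\phi)\int p\,\phi'$. Hence $J(\phi)\ge J(\mathrm{id})$. Equality requires that $\phi'$ be constant and that $d\phi$ have no singular part. Thus $\varphi(r)=br$ with $b>0$.

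By (4), $\|G_n-bG^*\|_F=o(n)$, and the traces also agree up to $o(n)$. The best rank-$d$ approximation of $G_n$ is then within $o(n)$ of $bG^*$ as well. That difference has rank at most $2d$, so its nuclear norm is $o(n)$. The corresponding distances converge in $L^1$, which proves (i).

**(ii)** First we check that linear functions do not minimize $J$. For $d=1$ we have $J(\mathrm{id})=\infty$. For $d\ge2$, choose $u$ violating (C). Since $|\psi_u'|\le u/a$, the function $\mathrm{id}+t\psi_u$ lies in $\mathcal V$ for small $t>0$. Moreover,
$$\frac{d}{dt}J(\mathrm{id}+t\psi_u)\Big|_{t=0}=\mathbb E\psi_u(R)\int p-\mathbb ER\int p\,\psi_u'<0 .$$
So the measure $\nu$ in the representation (2) of $\varphi$ is nonzero. Together with (4), this rules out $\operatorname{dist}(\hat G)\to0$.

Now let $H_n=\hat G_d/s$, and suppose that $\operatorname{err}(H_n)\to0$. By Lemma 1, along a subsequence, $D(H_n)-b_1D^*\to0$ in measure for some $b_1\ge0$. The bound $D(H_n)\le D(G_n)$ gives uniform integrability, so (4) yields $\|H_n-b_1G^*\|_F=o(n)$. Here $b_1>0$, because $\|H_n\|_{\rm op}=\|G_n\|_{\rm op}$ is of order $n$.

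Define
$$\Psi(x)=\big(e^{\mathrm i\langle\cdot,x\rangle}-\chi\big)/\sqrt2\in L^2(\nu),$$
where $L^2(\nu)$ is viewed as a real Hilbert space. The centred kernel of $\varphi$ is $b\langle x,x'\rangle+\langle\Psi(x),\Psi(x')\rangle$. By dominated convergence, $\|\Psi(x)\|=o(\|x\|)$ at infinity.

Let $\Sigma$ be the covariance of $P$, and put $v_\alpha=\mathbb E[x_\alpha\Psi(x)]$ for each coordinate $\alpha$. Passing to the limit in $G_nH_n=H_n^2$ gives
$$\langle\Psi(x),v_\alpha\rangle=(b_1-b)(\Sigma x)_\alpha$$
for almost every $x$, and by continuity for every $x$. The left side is sublinear, so both sides vanish. Multiplying by $x_\alpha$ and averaging gives $v_\alpha=0$. This means that $\nabla\chi=0$ on $\operatorname{supp}\nu$. That support contains a sphere, which contradicts the hypothesis. ∎

## S4 Proof of Theorem 3

Put $\kappa=m/n$. We first bound the trace needed to fit the sample exactly.

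**Lemma 4.** *Let $\log^2n\le\kappa\le\sqrt n$. With probability tending to one, some $G\succeq0$ with $\operatorname{tr}G\le Cn\kappa^{1/3}$ has margin at least 1 on every untied sampled comparison.*

*Proof.* Put $\gamma=\kappa^{-1/3}$. Call an untied comparison *close* if its two unsquared distances differ by at most $\gamma$. The distance from any fixed point has uniformly bounded density. By Chernoff's bound, with high probability, each point has at most $C\gamma n$ distances in any interval of length $2\gamma$. Condition on points with this property.

It suffices to treat a Poisson sample of mean size $2m$, which contains the original sample with high probability. Form a graph whose nodes are the unordered index pairs and whose edges are the sampled close comparisons. Its edges are independent. Each node has expected degree at most
$$\theta=C\kappa^{2/3}/n=O(n^{-2/3}).$$
The expected number of trees with four edges is $O(n^2\theta^4)=o(1)$. So all components have at most four nodes, with high probability.

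Let $\Pi_{ij}\le3$ be the length of the longest path that ends at $\{i,j\}$ and along which the true distances increase. In every sampled close comparison, the longer pair has a value of $\Pi$ greater by at least 1.

Put $A_{ij}=\mathbf 1\{\Pi_{ij}\ge1\}$. This entry depends only on the edges whose longer pair is $\{i,j\}$. Thus $A$ is symmetric, with zero diagonal and independent Bernoulli entries of mean at most $\theta$. For such a matrix, $\|A-\mathbb EA\|_{\rm op}\le C\sqrt{\max(n\theta,\log n)}$ with high probability (Lei and Rinaldo 2015, Theorem 5.2). Here this is $O(\kappa^{1/3})$.

The matrix $\Pi-A$ is supported on the ends of two-edge paths. The probability that some row contains the ends of four disjoint such paths is $O(n(n\theta^2)^4)=o(1)$. Each row therefore has at most 12 nonzero entries, and $\|\Pi-A\|_{\rm op}=O(1)$.

Put $N=\Pi-\mathbb EA$ and $G_1=\|N\|_{\rm op}\mathbf I-N\succeq0$. The margins of $G_1$ are at least $2(1-\theta)\ge1$ on sampled close comparisons, and at least $-8$ on all others. The matrix $G=G_1+(9/\gamma)G_{\sqrt{\cdot}}$ has the required properties. ∎

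*Proof of Theorem 3.* Include in $\mathcal E_n$ the event that every index occurs in $O(m/n)$ sampled comparisons. Suppose that $\operatorname{dist}(\hat G)\to0$ along some sequence. Write $\hat G=\tau(G^*+E)$ with $\operatorname{tr}E=0$. Then $\|E\|_F=o(n)$. Since $E$ has at most $d$ negative eigenvalues, also $\|E\|_*=o(n)$. After passing to a subsequence, one of two cases occurs.

**Case 1: $\tau\to\infty$.** Comparison with the matrix of Lemma 4 gives $\tau^3=O(m/n)$. Linear functions do not minimize $J$. After rescaling, some $\varphi\in\mathcal V$ therefore has both
$$\mathbb E\varphi(R)<\mathbb ER\qquad\text{and}\qquad Q(\varphi)<Q(\mathrm{id}).$$
For large $n$, the matrix $\tau G_\varphi$ has smaller trace than $\hat G$. Optimality and Lemma 2(b) give
$$\tau L_m(\hat G)\le\tau L_m(\tau G_\varphi)\le2IQ(\varphi)+o(1).$$
Lemma 3(b) gives $\liminf\tau L_m(\hat G)\ge2IQ(\mathrm{id})$ along a subsequence. This is a contradiction.

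**Case 2: $\tau\to\tau_\infty\in[0,\infty)$.** Write $\mu_q(G)=\langle A_q,G\rangle$ with $A_q$ symmetric. The optimality conditions provide weights $w_t\in[0,1]$ such that
$$S\hat G=\lambda\hat G,\qquad S=\frac nm\sum_tw_tA_{q_t}.$$
Here $w_t=1$ when the margin is below 1, and $w_t=0$ when it is above 1. The degree bound gives $\|S\|_{\rm op}=O(1)$. So we may assume that $\lambda\to\lambda_\infty$, and we obtain $\|(S-\lambda\mathbf I)X\|_F=o(\sqrt n)$.

The degree bound and $|D_{ij}(E)|\le2(|E|_{ii}+|E|_{jj})$ show that $\frac1m\sum_t|\mu_{q_t}(E)|\to0$. Put $\rho=|R-R'|$, whose law is atomless. On all but $o(m)$ comparisons, the weight equals $w=\mathbf 1\{\tau_\infty\rho<1\}$. Testing the eigenvector equation against bounded continuous functions now gives
$$\lambda_\infty x=\frac12\sum_{v}\mathbb E\big[w\,\nabla_{x_v}\rho\mid x_v=x\big]\quad\text{for almost every }x.\tag{9}$$
The sum runs over the three or four points of a comparison. Take the inner product with $x$ and average. Since $\rho$ is homogeneous of degree two,
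$$\lambda_\infty\mathbb E\|x\|^2=\mathbb E[w\rho]>0.\tag{10}$$

Now let $\|x\|\to\infty$ in (9). A non-anchor point with partner $x'$ contributes $\mathbb E[\pm w(x-x')]$. The sign is negative only if its pair is the shorter one, which has probability $O(\|x\|^{-2})$. An anchor contributes the bounded vector $\mathbb E[w\operatorname{sign}(R-R')(x_k-x_j)]$. There are three possibilities.

- If $\tau_\infty>0$, every contribution is $o(\|x\|)$. Then $\lambda_\infty=0$, contrary to (10).
- If $\tau_\infty=0$ with quadruplets, each contribution is $x+o(1)$, so $\lambda_\infty=4$. This contradicts (10), because $\mathbb E\rho<\mathbb E(R+R')=4\mathbb E\|x\|^2$.
- If $\tau_\infty=0$ with triplets, then $\lambda_\infty=2$ and the anchor term must tend to zero. But its component along $e=x/\|x\|$ is $\mathbb E|\langle e,x_k-x_j\rangle|+o(1)$, which is bounded away from zero.

Every possibility leads to a contradiction. ∎

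## S5 Proofs of the Corollaries

*Proof of Corollary 1.* Both laws are Gaussian scale mixtures, so $\nabla\chi\ne0$ away from the origin. The case $d=1$ follows from Theorem 2(ii). Let $d\ge2$ and $\bar r=\int rp/\int p$.

**A necessary condition.** We have
$$\psi_u'(r)\ge\frac ua-\frac{u^2r}{a(a+1)},\qquad 0\le\frac{ur/a-\psi_u(r)}{u^2}\xrightarrow[u\to0]{}\frac{r^2}{2a(a+1)}.$$
By Fatou's lemma, (C) implies
$$\mathbb ER^2\le2\bar r\,\mathbb ER.\tag{11}$$
The Student law has $\mathbb ER^2=\infty$, which proves (b).

**The Gaussian tie density.** Condition (C) is invariant under scaling, so take $P=\mathcal N(0,\mathbf I/4)$. Then $R\sim\mathrm{Gamma}(a)$, with $\mathbb ER=a$ and $\mathbb E\psi_u(R)=1-e^{-u}$.

Write the two difference vectors of a comparison as $U+V$ and $U-V$. The vectors $U,V$ are independent isotropic Gaussians. Their squared norms are distributed as $\alpha\,\mathrm{Gamma}(a)$ and $(1-\alpha)\,\mathrm{Gamma}(a)$. Here $\alpha=1/2$ for quadruplets and $\alpha=3/4$ for triplets. Moreover,
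$$R-R'=4\langle U,V\rangle,\qquad (R+R')/2=\|U\|^2+\|V\|^2.$$

The function $p$ is the joint density of $(R,R')$ on the diagonal. Given the two norms, the density of $\langle U,V\rangle$ at zero is proportional to $1/(\|U\|\|V\|)$. Hence $p/\int p$ is the law of $\alpha Z_1+(1-\alpha)Z_2$, where $Z_1,Z_2$ are independent $\mathrm{Gamma}(a-\frac12)$ variables.

Equivalently, it is the law of $\vartheta Z$ with $Z\sim\mathrm{Gamma}(2a-1)$. The factor $\vartheta\in[\frac14,\frac34]$ is independent of $Z$ and symmetric about $\frac12$. This gives the regularity needed in Theorem 2(i), and $\bar r=a-\frac12$.

Inequality (11) now reads $a+1\le2a-1$. It fails for $d=2$ and $d=3$.

**Verification of (C) for $d\ge4$.** Put $K(v)={}_1F_1(2a-1;a+1;-v)$. Termwise integration turns (C) into
$$u\,\mathbb EK(u\vartheta)\le1-e^{-u}.\tag{12}$$
Define $\bar K(v)=e^{-v}$ for $v\le3$ and $\bar K(v)=e^{-3}(3/v)^3$ for $v\ge3$. We claim that $K\le\bar K$.

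For $d=4$ this holds because $K(v)=e^{-v}$. For $d\ge5$, Kummer's transformation shows that $y=e^vK(v)$ solves
$$vy''+(a+1-v)y'+(a-2)y=0.$$
Following Sonin's classical method, put $W=y^2+v(y')^2/(a-2)$. Then $W(0)=1$ and
$$W'=\frac{(2v-2a-1)(y')^2}{a-2}\le(2-6/v)_+\,W.$$
Integrating this inequality proves the claim.

The function $\bar K$ is convex. So the left side of (12) is at most
$$\tfrac u2\big[\bar K(u/4)+\bar K(3u/4)\big].$$
For $u\le4$, this equals
$$ue^{-u/2}\cosh(u/4)\le2e^{-u/2}\sinh(u/2)=1-e^{-u}.$$
For $u\ge4$, it is at most $2e^{-1}+2e^{-3}<0.84<1-e^{-4}$. This proves (12), and hence (a). ∎

*Proof of Corollary 2.* Let $F$ and $f$ be the distribution function and density of $R$. For quadruplets, $p=f^2$ and $\mathbb E\varphi(R)\ge\int(1-F)\varphi'$. By Cauchy–Schwarz,
$$J(\varphi)\ge\Big(\int f\sqrt{1-F}\Big)^2=\frac49,$$
with equality exactly when $\varphi\propto1-\sqrt{1-F}$. Here $1-F(r)=e^{-r/4}$, so this function is $1-e^{-r/8}$. It belongs to $\mathcal V$ and has mean $1/3$, which identifies $\mathcal M$.

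The limiting Gram matrix is therefore proportional to the centred matrix of the kernel $e^{-\|x-x'\|^2/8}$. The centred integral operator has trace $1/3$. A Gaussian integral shows that the two coordinates of $x\,e^{-(\sqrt2-1)\|x\|^2/4}$ are eigenfunctions, with eigenvalue
$$4(3-2\sqrt2)^2>0.117.$$
The remaining eigenvalues sum to less than $0.1$. These two eigenfunctions are thus the leading ones, and they are separated from the rest by a gap. The conclusion follows from (4), the law of large numbers applied to truncations of the eigenfunction expansion, and the Davis–Kahan theorem. ∎
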